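# A short proof of strong convergence for an inertial hybrid subgradient extragradient method, with corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Harbau's strong convergence theorem for a pseudomonotone equilibrium problem and finitely many closed quasi-$\phi$-nonexpansive multivalued mappings. Examples on the real line show that the printed theorem is false, for two independent reasons, so we prove a corrected form. We assume that the averaging parameters $\beta_n$ tend neither to $0$ nor to $1$. Under the original assumptions on the bifunction, taken on the domain where the algorithm uses them, the claimed convergence then holds if and only if the claimed limit survives finitely many exceptional cuts. It always holds for a small initial step size, and for any initial step size if those cuts are skipped. The space need only be uniformly convex and smooth. The proof replaces the usual convexity estimate in the dual space by an exact identity.

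*Keywords:* Pseudomonotone equilibrium problem, shrinking projection method, quasi-$\phi$-nonexpansive multivalued mapping, Banach space.
*2010 MSC:* 47H09, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$. For a bifunction $g$, the equilibrium problem of Blum and Oettli [3] asks for a point of
$$EP(g,C)=\{q\in C: g(q,y)\ge 0\ \ \forall\, y\in C\}.$$
For a mapping $T:E\to 2^E$ with nonempty values, write $F(T)=\{q:q\in Tq\}$. We call $T$ *closed* if its graph is norm closed. We call it *quasi-$\phi$-nonexpansive* if $F(T)\neq\emptyset$ and $\phi(q,t)\le\phi(q,x)$ whenever $q\in F(T)$ and $t\in Tx$. The function $\phi$ is defined in Section 2.

Hieu [7] adapted the subgradient extragradient method to equilibrium problems in Hilbert spaces, and Yang and Liu [14] gave it a self-adaptive step size. Harbau [6] combined their scheme with an inertial term and the shrinking projections of Takahashi, Takeuchi and Kubota [11], obtaining algorithm (5) below. His main result, [6, Theorem 3.4], is set in a uniformly convex and uniformly smooth space. It asserts that the iterates converge strongly to the generalized projection $\Pi_{\mathcal F}x_0$ onto the common solution set $\mathcal F$, for every initial step size $\eta_1>0$ and all $\beta_n\in(0,1)$.

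**This statement is false as printed**, as Section 4 shows. There are two gaps in its proof.

1. Step 3 of [6] claims that every shrinking set contains $\mathcal F$, but checks the induction step only for large $n$. An early cut can remove all of $\mathcal F$.
2. Step 5 of [6] cancels the factors $\beta_n$ and $1-\beta_n$ in a limit, although either may tend to zero.

Our aim is a short proof of the theorem with these two points repaired. For the second we assume that $\beta_n$ tends neither to $0$ nor to $1$. For the first we give a necessary and sufficient condition, which holds in particular whenever the claim of Step 3 is true.

Short convergence proofs for shrinking projections are known in other settings. Kimura and Takahashi [9] use Mosco convergence, and need their parameter condition only along a subsequence. Bauschke, Chen and Wang [2] treat Hilbert spaces by a Cauchy argument, which also appears in [6]. We borrow the Cauchy argument and the use of subsequences.

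Our simplification concerns the average of several points in the dual space. In [6], and still in the recent paper [12, Lemmas 4.4 and 4.5], this average is handled by a uniform convexity inequality on $E^*$ of the type introduced by Xu [13]. One then has to remove a gauge function and return to $E$ by uniform continuity. We use an exact identity instead, known in statistics as the bias–variance decomposition for Bregman divergences [10]. It gives a single inequality, (6), which shows both that the cuts keep the solutions and that the limit is a solution. The proof needs no gauge function, no uniform continuity of $J$ or $J^{-1}$, and no proof that the solution sets are closed and convex. Uniform smoothness drops out as a result. No lemma of [6] is assumed.

## 2. Preliminaries

From now on $E$ is uniformly convex and smooth. We use the following textbook facts [5]. The space $E$ is reflexive and strictly convex. The normalized duality mapping $J:E\to E^*$ is bijective and norm-to-weak\* continuous, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$. Hence Alber's function [1]
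$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is jointly norm continuous. Directly from the definition,
$$\phi(x,y)\ge(\|x\|-\|y\|)^2, \tag{1}$$
$$\phi(y,x)=\phi(y,v)+\phi(v,x)+2\langle y-v,Jv-Jx\rangle. \tag{2}$$
We write $\Pi_Kx$ for the minimizer of $\phi(\cdot,x)$ over $K$ when it exists and is unique.

The bifunction $g:E\times E\to\mathbb R$ is subject to the conditions of [6]:

- **(D1)** $g(x,x)=0$ for $x\in C$.
- **(D2)** $g(x,\cdot)$ is convex and lower semicontinuous on $E$, hence continuous, for each $x\in E$.
- **(D3)** If $x,y\in C$ and $g(x,y)\ge0$, then $g(y,x)\le0$.
- **(D4)** $g$ is jointly continuous on $E\times C$.
- **(D5)** For some $c_1,c_2>0$, all $x,z\in E$ and all $y\in C$,
$$g(x,z)-g(x,y)-g(y,z)\le c_1\phi(y,x)+c_2\phi(z,y).$$

In [6], $g$ and (D5) are written for points of $C$. However, the algorithm evaluates $g$ outside $C$, and [6, Lemma 3.1] applies (D5) with $x$ and $z$ not necessarily in $C$. We have stated the domains accordingly. Put $c=\max\{c_1,c_2\}$.

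The next three lemmas are known, and we include their proofs. For the first see [8], for the second [1, 4], and for the third [10].

**Lemma 2.1.** *If $\phi(a_n,b_n)\to0$ and one of the two sequences is bounded, then $a_n-b_n\to0$. In particular, $\phi(a,b)>0$ for $a\ne b$.*

*Proof.* By (1), it suffices to treat a subsequence along which $\|a_n\|$ and $\|b_n\|$ have a common finite limit $r$, and we may suppose $r>0$. Then $\langle a_n,Jb_n\rangle\to r^2$, so
$$\|a_n+b_n\|\,\|b_n\|\ge\langle a_n+b_n,Jb_n\rangle\to2r^2.$$
Thus $\|a_n+b_n\|\to2r$, and uniform convexity gives $a_n-b_n\to0$. $\square$

**Lemma 2.2.** *Let $K\subset E$ be nonempty, closed and convex, let $f:E\to\mathbb R$ be convex and continuous, and let $x\in E$. Then $f+\frac12\phi(\cdot,x)$ has a unique minimizer $v$ on $K$, and*
$$\phi(y,v)+\phi(v,x)\le\phi(y,x)+2\big(f(y)-f(v)\big)\qquad\forall\,y\in K. \tag{3}$$

*Proof.* The objective is continuous, strictly convex and coercive, and $E$ is reflexive, so $v$ exists and is unique. By convexity of $f$, the function $s\mapsto s(f(y)-f(v))+\frac12\phi(v+s(y-v),x)$ on $[0,1]$ is smallest at $s=0$. Its derivative there, $f(y)-f(v)+\langle y-v,Jv-Jx\rangle$, is therefore nonnegative. By (2), this is (3). $\square$

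**Lemma 2.3.** *If $Ju=\sum_j\lambda_jJv_j$ is a finite convex combination, then*
$$\phi(q,u)+\sum_j\lambda_j\phi(u,v_j)=\sum_j\lambda_j\phi(q,v_j)\qquad\forall\,q\in E. \tag{4}$$

*Proof.* Average the identities $\phi(q,v_j)=\phi(q,u)+\phi(u,v_j)+2\langle q-u,Ju-Jv_j\rangle$ with weights $\lambda_j$. The last terms sum to zero. $\square$

## 3. Main Results

Let $T_1,\dots,T_N:E\to2^E$ be closed quasi-$\phi$-nonexpansive mappings, let $g$ satisfy (D1)–(D5), and suppose that
$$\mathcal F=EP(g,C)\cap\bigcap_{i=1}^NF(T_i)\neq\emptyset.$$
Let $\{\alpha_n\}$ be bounded and let $\beta_n\in[0,1]$. Let $\gamma_{n,0},\dots,\gamma_{n,N}$ have sum $1$ and be bounded below by a fixed $\epsilon>0$. These ranges include those of [6].

Starting from $x_0,x_1\in E$, $C_1=E$, $\eta_1>0$ and $\mu\in(0,1)$, the algorithm of [6] is
$$
\begin{cases}
\theta_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=\operatorname{argmin}_{y\in C}\{\eta_ng(\theta_n,y)+\frac12\phi(y,\theta_n)\},\\
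\Gamma_n=\{z\in E:\langle z-y_n,\,J\theta_n-\eta_nw_n-Jy_n\rangle\le0\},\\
z_n=\operatorname{argmin}_{y\in\Gamma_n}\{\eta_ng(y_n,y)+\frac12\phi(y,\theta_n)\},\\
u_n=J^{-1}\big(\beta_nJz_n+(1-\beta_n)\sum_{i=0}^N\gamma_{n,i}Jt_{n,i}\big),\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,\theta_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{5}
$$
Here $t_{n,0}=\theta_n$ and $t_{n,i}\in T_i\theta_n$ for $i\ge1$. The vector $w_n$ is a subgradient of $g(\theta_n,\cdot)$ at $y_n$ for which $C\subset\Gamma_n$. This choice is implicit in [6], where the inclusion is asserted and used. Such a $w_n$ exists because the inclusion is precisely the first-order optimality condition for the convex problem defining $y_n$ [15, Sections 2.8–2.9].

With
$$\Delta_n=g(\theta_n,z_n)-g(\theta_n,y_n)-g(y_n,z_n),\qquad d_n=\phi(y_n,\theta_n)+\phi(z_n,y_n),$$
the step size rule is $\eta_{n+1}=\min\{\eta_n,\mu d_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\eta_{n+1}=\eta_n$ otherwise.

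Put $\kappa_n=1-\mu\eta_n/\eta_{n+1}$. We call step $n$ *unsafe* if $\kappa_n<0$, that is, if $\eta_{n+1}<\mu\eta_n$. This can be tested without knowing $c$. The solutions that survive the unsafe steps form the set
$$\mathcal F_0=\{q\in\mathcal F:\ \phi(q,u_n)\le\phi(q,\theta_n)\text{ at every unsafe step }n\}.$$

**Lemma 3.1.** *The step sizes are nonincreasing and at least $\min\{\eta_1,\mu/(2c)\}$. Only finitely many steps are unsafe, and none is if $2c\eta_1\le1$.*

*Proof.* By (D5), $\Delta_n\le cd_n$, so $\eta_n\ge\eta_{n+1}\ge\min\{\eta_n,\mu/(2c)\}$. This gives the lower bound. Each unsafe step multiplies the step size by less than $\mu$, so there are finitely many. If $2c\eta_1\le1$, then $\min\{\eta_n,\mu/(2c)\}\ge\mu\eta_n$ for all $n$. $\square$

**Lemma 3.2.** *For every $q\in\mathcal F$,*
$$\beta_n\kappa_nd_n+(1-\beta_n)\sum_{i=0}^N\gamma_{n,i}\,\phi(u_n,t_{n,i})\le\phi(q,\theta_n)-\phi(q,u_n). \tag{6}$$

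*Proof.* For $y\in\Gamma_n$, the subgradient inequality and the definition of $\Gamma_n$ give
$$\eta_n\big(g(\theta_n,y)-g(\theta_n,y_n)\big)\ge\eta_n\langle y-y_n,w_n\rangle\ge\langle y-y_n,J\theta_n-Jy_n\rangle. \tag{7}$$
Take $y=z_n$ and use (2) to get
$$d_n\le\phi(z_n,\theta_n)+2\eta_n\big(g(\theta_n,z_n)-g(\theta_n,y_n)\big).$$
Next, $q\in C\subset\Gamma_n$, and $g(y_n,q)\le0$ by (D3). So Lemma 2.2, applied to $z_n$, gives
$$\phi(q,z_n)+\phi(z_n,\theta_n)\le\phi(q,\theta_n)-2\eta_ng(y_n,z_n).$$
Add these two inequalities. The step size rule gives $2\eta_n\Delta_n\le(1-\kappa_n)d_n$, so
$$\phi(q,z_n)\le\phi(q,\theta_n)-\kappa_nd_n.$$
Also $\phi(q,t_{n,i})\le\phi(q,\theta_n)$ for every $i$. Insert these bounds on the right of (4), with $u=u_n$, and discard the term $\beta_n\phi(u_n,z_n)\ge0$ on the left. $\square$

**Theorem 3.3.** *Let $E$ be uniformly convex and smooth, and let $g$, the $T_i$ and the parameters be as above. Assume that $\{\beta_n\}$ converges neither to $0$ nor to $1$.*

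**(a)** *If $\mathcal F_0\neq\emptyset$, then (5) is well defined and $x_n\to\Pi_{\mathcal F_0}x_0$ strongly.*

**(b)** *If no step is unsafe, in particular if $2c\eta_1\le1$, then $x_n\to\Pi_{\mathcal F}x_0$ strongly. The same holds for every $\eta_1>0$ if (5) is modified by setting $C_{n+1}=C_n$ at unsafe steps.*

**(c)** *For any $\eta_1>0$, the unmodified algorithm is well defined and converges strongly to $\Pi_{\mathcal F}x_0$ if and only if $\Pi_{\mathcal F}x_0\in\mathcal F_0$.*

*Proof.* We prove (a) in four steps. Let $q\in\mathcal F_0$.

**Step 1: The algorithm is well defined.** We have $\phi(q,u_n)\le\phi(q,\theta_n)$ at every step, by (6) if $\kappa_n\ge0$ and by the definition of $\mathcal F_0$ otherwise. Hence $q\in C_n$ for all $n$. Each $C_n$ is closed and convex, because $\phi(\cdot,u_n)-\phi(\cdot,\theta_n)$ is continuous and affine. Lemma 2.2 with $f=0$ shows that $x_n$ exists and that
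$$\phi(y,x_n)+\phi(x_n,x_0)\le\phi(y,x_0)\qquad\forall\,y\in C_n,\ n\ge2. \tag{8}$$

**Step 2: $x_n$, $\theta_n$ and $u_n$ converge to one point $p$.** Taking $y=q$ in (8) shows that $\{\phi(x_n,x_0)\}$ is bounded, and hence so is $\{x_n\}$. Taking $y=x_m$ with $m\ge n$ gives
$$0\le\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0).$$
So $\phi(x_n,x_0)$ increases to a finite limit, and $\{x_n\}$ is Cauchy by Lemma 2.1. Its limit $p$ lies in every $C_n$. Since $\{\alpha_n\}$ is bounded, $\theta_n\to p$. Since $p\in C_{n+1}$, we have $\phi(p,u_n)\le\phi(p,\theta_n)\to0$, and so $u_n\to p$.

**Step 3: $p\in\mathcal F$.** By Step 2, the right side of (6) tends to $0$. By Lemma 3.1, $\eta_n\to\eta>0$, so $\kappa_n\to1-\mu>0$. Thus all terms on the left of (6) are eventually nonnegative, and each tends to $0$.

Along a subsequence on which $1-\beta_n$ stays away from $0$, we get $\phi(u_n,t_{n,i})\to0$, and hence $t_{n,i}\to p$. Since $t_{n,i}\in T_i\theta_n$ and $T_i$ is closed, $p\in T_ip$ for $i=1,\dots,N$.

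Along a subsequence on which $\beta_n$ stays away from $0$, we get $\phi(y_n,\theta_n)\le d_n\to0$. Hence $y_n\to p$ and $p\in C$. Fix $y\in C\subset\Gamma_n$ and pass to the limit in (7). The right side tends to $0$ because $J$ is norm-to-weak\* continuous. By (D4) and (D1), we obtain $\eta\,g(p,y)\ge0$. So $p\in EP(g,C)$.

**Step 4: $p=\Pi_{\mathcal F_0}x_0$.** As $p\in\mathcal F$ lies in every $C_n$, it belongs to $\mathcal F_0$. Letting $n\to\infty$ in (8) gives
$$\phi(q,p)+\phi(p,x_0)\le\phi(q,x_0)\qquad\forall\,q\in\mathcal F_0.$$
So $p$ is the unique minimizer of $\phi(\cdot,x_0)$ over $\mathcal F_0$. This proves (a).

For (b), if no step is unsafe then $\mathcal F_0=\mathcal F$. For the modified algorithm, (6) gives $\mathcal F\subset C_n$ for all $n$. The four steps then apply with $\mathcal F$ in place of $\mathcal F_0$, since Step 2 needs the cut only for large $n$. In particular, $\Pi_{\mathcal F}x_0$ exists.

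For (c), if $\Pi_{\mathcal F}x_0\in\mathcal F_0$, then it equals $\Pi_{\mathcal F_0}x_0$ and (a) applies. Conversely, if $x_n\to\Pi_{\mathcal F}x_0$, then this point lies in every $C_n$, and hence in $\mathcal F_0$. $\square$

In a Hilbert space $J$ is the identity and $\phi(x,y)=\|x-y\|^2$. This gives the corrected form of [6, Corollary 3.5].

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, let $E$ be a Hilbert space. If $2c\eta_1\le1$, or if the cuts at unsafe steps are skipped, then $\{x_n\}$ converges strongly to the metric projection of $x_0$ onto $\mathcal F$.*

## 4. Numerical examples

In the following examples $E=C=\mathbb R$, $N=1$, $x_0=x_1=1$ and $\alpha_n=\mu=\gamma_{n,0}=\gamma_{n,1}=\frac12$. Each has $\mathcal F=\{0\}$ and satisfies every hypothesis of [6, Theorem 3.4], but fails its conclusion.

**Example 4.1 (an early cut removes the solution).** Let $T_1x=\{x\}$ and $g(x,y)=x(y-x)$. This bifunction is continuous and monotone, and
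$$g(x,z)-g(x,y)-g(y,z)=(x-y)(z-y).$$
So (D1)–(D5) hold with $c_1=c_2=\frac12$. The algorithm gives
$$y_n=(1-\eta_n)\theta_n,\qquad\Gamma_n=\mathbb R,\qquad z_n=(1-\eta_n+\eta_n^2)\theta_n.$$
Take $\beta_n=\frac12$ and any $\eta_1>1$. Then $u_1>\theta_1=1$ and $C_2=[(1+u_1)/2,\infty)$. Every later iterate that exists is greater than $1$. This also shows that the constant $1$ in the condition $2c\eta_1\le1$ cannot be increased.

**Example 4.2 ($\beta_n\to0$ or $\beta_n\to1$).** Take $\eta_1=\frac12$ and either of the following:

1. $g$ and $T_1$ as in Example 4.1, with $\beta_n=2^{-n}$;
2. $g=0$ and $T_1x=\{x/2\}$, with $\beta_n=1-2^{-n}$.

In both cases $\eta_n=\frac12$ for all $n$ (in the first by Lemma 3.1), no step is unsafe, and $u_n=(1-2^{-n-2})\theta_n$.

Put $s_n=x_{n-1}-x_n$. We show by induction that $0\le s_n\le(n-1)2^{-n-2}$ and $(-\infty,x_n]\subset C_n$. This is clear for $n=1$. Suppose it holds up to $n$. The bounds on the $s_k$ sum to at most $\frac14$, so $\frac34\le x_n\le1$ and $0<\theta_n=x_n-s_n/2\le x_n$. Therefore $C_{n+1}=(-\infty,x_{n+1}]$ with $x_{n+1}=(1-2^{-n-3})\theta_n$, and
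$$0\le s_{n+1}=\tfrac12s_n+2^{-n-3}\theta_n\le n\,2^{-n-3}.$$
Thus $x_n\ge\frac34$ for all $n$, and $x_n\not\to0$. Neither half of the assumption on $\{\beta_n\}$ can be deleted from Theorem 3.3.

## 5. Conclusion

The convergence of algorithm (5) follows from inequality (6) and the Cauchy property of shrinking projections, in any smooth and uniformly convex space. The theorem of [6] does not hold as printed. When $\beta_n$ tends neither to $0$ nor to $1$, its conclusion holds exactly when $\Pi_{\mathcal F}x_0$ survives the finitely many unsafe cuts. Skipping those cuts restores the conclusion for every initial step size, with no knowledge of the Lipschitz-type constants.
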